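# On the Product Basis Functions That Allow Efficient Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agnostic learning, with the quadratic loss and under arbitrary distributions, of bounded linear combinations of products $g_1(x_1)\cdots g_n(x_n)$. The factors come from a fixed class $\mathcal G$ of $[-1,1]$-valued functions of one real variable, each with a bounded number of monotone pieces. We show that efficient learning is governed by one inequality on the $2\times2$ minors of the table of values of $\mathcal G$.

If the inequality holds, and a function in $\mathcal G$ of nearly greatest magnitude at a given point can be found and evaluated efficiently, we give an improper polynomial time learning algorithm whose sample size does not depend on $n$. If it fails, no efficient statistical query algorithm exists, and no efficient algorithm of any kind exists provided that continuous learning with errors is exponentially hard. Some of the classes that we learn require norm $2^{\Omega(n^{1/4})}$ for uniform approximation with any fixed kernel.

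## 1 Introduction

Lee, Bartlett and Williamson [14] proved that bounded linear combinations of basis functions can be learned efficiently in the agnostic model exactly when the basis functions themselves can. They then asked how complex the basis functions can be. Their positive examples have bounded fan-in or fixed dimension. On the negative side, they showed that a class containing the monomials is as hard to learn as DNF.

In this paper, we answer their question for basis functions that are products of piecewise monotone univariate functions. Monomials, axis parallel rectangles, tensor product splines and polynomials of bounded degree in each variable, and Gaussian radial basis functions all have this form. We bound neither the fan-in nor the dimension, and we assume nothing about the distribution.

Previous work treats particular classes. The fastest known algorithm for monomials takes time $2^{\tilde O(n^{1/3})}$ at constant accuracy [5], improving on [11], and a superpolynomial statistical query lower bound is known [6]. More is possible when the inputs are independent [9]. For arbitrary distributions and unbounded fan-in, the standard route to polynomial time is uniform approximation in the space of a fixed kernel [18, 8]. This covers products of translates of a positive definite function, such as the Gaussian. We know of no earlier polynomial time algorithm even for the basis functions $\exp(-\sum_i(x_i-c_i)^4)$, and of no earlier classification.

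In Section 3, we state the inequality, which we call regularity, and the main theorem. Roughly, a class is regular if two points near the peak of one function look alike to every function, and two functions that peak near the same point look alike everywhere.

In Section 4, we give the algorithm for regular classes. It needs only a routine that finds a nearly highest function at a given point. It builds a kernel matrix from the unlabelled sample, one coordinate at a time. A maximal inequality for matrices keeps the norm of this matrix from growing, however the coordinates are correlated.

In Section 5, we prove that every irregular class is hard. This is unconditional for statistical queries and for approximation by linear spaces. For general algorithms it rests on a lattice assumption. Section 6 gives examples and shows that the dependence of the kernel on the sample is necessary. Section 7 lists open problems.

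## 2 Definitions and Learning Model

### 2.1 Agnostic Learning Model

We use the model of [13, 14], with the uniform cost model of computation. Let $X\subseteq\mathbb R$. Examples $(x,y)$ are drawn independently from an arbitrary distribution on $X^n\times[-1,1]$. The loss of a function $h$ is $\mathbf E(h(x)-y)^2$. For a class $\mathcal F$ and $K\ge1$, let $\mathcal N_K^{\mathcal F}$ consist of the finite sums $\sum_jw_jf_j$ with $f_j\in\mathcal F$ and $\sum_j|w_j|\le K$.

A class is *efficiently agnostically learnable* if some algorithm outputs, with probability at least $1-\delta$, a $[-1,1]$-valued hypothesis whose loss exceeds the infimum over the class by at most $\epsilon$. The running time, and the time to evaluate the hypothesis, must be polynomial in $n$, $K$, $1/\epsilon$ and $1/\delta$. The hypothesis need not lie in the class.

A *statistical query* algorithm [12] receives no examples. It asks for expectations of $[-1,1]$-valued functions of $(x,y)$, which are answered to within a stated tolerance.

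### 2.2 Product Basis Functions

Throughout, $\mathcal G$ is a fixed nonempty class of functions from $X$ to $[-1,1]$, and
$$\mathcal G_n=\{x\mapsto g_1(x_1)\cdots g_n(x_n):g_1,\dots,g_n\in\mathcal G\}.$$
The *defect* of $g$ at $x$ is $e(g,x)=1-g(x)^2$. Note that $1-e(g,x)\le|g(x)|\le1-e(g,x)/2$.

**Definition 1** *The class $\mathcal G$ is* piecewise monotone *if there is a $k$ such that, for each $g\in\mathcal G$, the line splits into at most $k$ intervals on which $g$ is monotone. A* peak finder *is an algorithm that, given $z\in X$ and $n$, returns $g_0\in\mathcal G$ with $e(g_0,z)\le\inf_{g\in\mathcal G}e(g,z)+1/n$. Finding and evaluating $g_0$ must take time polynomial in $n$.*

The functions need not be continuous, and $X$ need not be bounded. Every class on a finite set $X$ is piecewise monotone.

We also use a measure of complexity that involves no computation. Let $\dim_n(\gamma)$ be the least $D$ with the following property: for every finitely supported distribution $P$ on $X^n$, some linear space of dimension at most $D$ comes within $\gamma$ of every member of $\mathcal G_n$ in $L_2(P)$.

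## 3 Characterization of Efficient Learning

Two points $x,x'$ and two functions $g,g'$ give a $2\times2$ table of values. A *line* of the table is a row or a column.

**Definition 2** *The class $\mathcal G$ is* regular *if there are $C>0$ and $0<\alpha\le1$ such that, for every such table and each of its four lines,*
$$|g(x)g'(x')-g(x')g'(x)|\le C\,u^\alpha v^{1-\alpha}.\tag{1}$$
*Here $u$ is the sum of the two defects on the line, and $v$ is the sum of all four defects. A* tie *is a table with nonzero determinant and a line on which $u=0$.*

A class with a tie is irregular. If $X$ and $\mathcal G$ are finite, regularity is the same as having no tie. If $e(g,x)$ is read as a distance from $x$ to the centre of $g$, then (1) resembles the regularity condition for quasi-metrics of Macías and Segovia [15].

For hardness against all algorithms we use continuous learning with errors [4]. A secret $\theta$ is uniform on the sphere of radius $2\sqrt d$ in $\mathbb R^d$. Each sample is a pair $(a,z)$, where $a$ has density $\exp(-\pi|a|^2)$ and $z=\theta\cdot a+\nu \bmod 1$. The noise $\nu$ is independent of $a$ and has density proportional to $\exp(-\pi d^2\nu^2)$.

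**Assumption 3** *For some $c>0$, no algorithm running in time $2^{cd}$ distinguishes these samples, with constant advantage for all large $d$, from samples in which $z$ is uniform and independent of $a$.*

Bruna, Regev, Song and Tang [4] give a quantum reduction to this problem from approximating worst-case problems on $d$-dimensional lattices within polynomial factors. Exponential hardness of those problems is used for learning lower bounds in [19].

**Theorem 4**

*(a) Suppose that $\mathcal G$ is regular and piecewise monotone. Then there is a $c$ such that $\dim_n(\gamma)\le\gamma^{-c}$ for all $n$ and all $\gamma\le1/2$. If $\mathcal G$ also has a peak finder, then $\mathcal N_K^{\mathcal G_n}$ is efficiently agnostically learnable, with a sample size independent of $n$.*

*(b) Suppose that $\mathcal G$ is irregular. Then no polynomial in $n$ and $1/\gamma$ bounds $\dim_n(\gamma)$. No statistical query algorithm agnostically learns $\mathcal N_1^{\mathcal G_n}$ with polynomially many queries of inverse polynomial tolerance. Under Assumption 3, $\mathcal N_1^{\mathcal G_n}$ is not efficiently agnostically learnable.*

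*(c) Suppose that $\mathcal G$ has a tie and that $\mathcal N_1^{\mathcal G_n}$ is efficiently agnostically learnable. Then parities on $d$ uniform bits, with any constant noise rate below $1/2$, can be distinguished from random labels in time $2^{O(\sqrt d)}$.*

The best known time for the problem in (c) is $2^{O(d/\log d)}$ [3]. Theorem 5 of [14] says that a bounded class is efficiently agnostically learnable if and only if its bounded linear combinations are. So the statements about efficient learning also hold for $\mathcal G_n$ itself.

## 4 Learning Regular Classes

In this section $\mathcal G$ is regular and piecewise monotone. Constants in $O(\cdot)$ depend only on $C$, $\alpha$ and $k$.

Vectors in $\mathbb C^N$ are multiplied entrywise, and $\|h\|^2=\frac1N\sum_l|h_l|^2$. The Frobenius norm is $\|\cdot\|_F$. For a real positive semidefinite matrix $Q$, let
$$\|h\|_Q=\inf\{R\ge 0:hh^*\preceq R^2Q\}.$$
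This is the usual kernel norm. It equals $(h^*Q^{-1}h)^{1/2}$ on the range of $Q$ and is infinite elsewhere.

### 4.1 Bounding the Products by an Ellipsoid

We will need the following case of Junge's noncommutative Doob inequality [10]. We include a direct proof.

**Lemma 5** *Let $Q\succeq0$, and let $\Pi_1\preceq\dots\preceq\Pi_m=\Pi$ be coordinate projections. In polynomial time one can find $M=\Pi M\Pi$ such that $M\succeq\Pi_tQ\Pi_t$ for all $t$ and $\|M\|_F\le3\|\Pi Q\Pi\|_F$.*

**Proof.** Let $M_0=0$ and $M_t=M_{t-1}+Z_t$, where $Z_t$ is the positive part of the symmetric matrix $\Pi_tQ\Pi_t-M_{t-1}$. By induction, $Z_t$ and $M_t$ are supported on the range of $\Pi_t$. The matrix $M_t-\Pi_tQ\Pi_t$ is the corresponding negative part, so it is positive semidefinite and orthogonal to $Z_t$. Hence $M_m\succeq\Pi_tQ\Pi_t$ for all $t$, and
$$\|M_t\|_F^2-\|M_{t-1}\|_F^2\le2\operatorname{tr}(Z_tM_t)=2\operatorname{tr}(Z_t\Pi Q\Pi).$$
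Summing gives $\|M_m\|_F^2\le2\operatorname{tr}(M_m\Pi Q\Pi)$, so $\|M_m\|_F\le2\|\Pi Q\Pi\|_F$.

If $\Pi Q\Pi=0$, take $M=0$. Otherwise the conditions on $M$ define a convex set. Adding a small multiple of $\Pi$ to $M_m$ shows that this set contains a ball of radius $\Omega(\|\Pi Q\Pi\|_F/\sqrt N)$ among the symmetric matrices supported on $\Pi$. The ellipsoid method therefore finds a point in it. □

Regularity implies a weak triangle inequality.

**Lemma 6** *In any $2\times2$ table, each defect is at most a constant times the sum of the other three.*

**Proof.** Let $e$ be one defect and $r$ the sum of the others. We may assume $e>4r$. One diagonal has product at most $1-e/2$ in magnitude, and the other has product at least $1-r$ in magnitude. By (1), $e/4\le Cr^\alpha(2e)^{1-\alpha}$, so $e\le(8C)^{1/\alpha}r$. □

The next lemma is the main step. It incorporates one more factor without increasing the Frobenius norm. Its cost is charged to the defects, which will have a small sum over the coordinates.

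**Lemma 7** *Let $z,x_1,\dots,x_N\in X$, let $g_0\in\mathcal G$, and let $Q\succeq0$ be $N\times N$. Put*
$$a_l=e(g_0,x_l)+e(g_0,z)+1/n,\qquad b(g)=e(g,z)+e(g_0,z)+1/n.$$
*Given the values of $g_0$ at these points, one can compute in polynomial time weights $w_l\in[\exp(-4a_l),1]$ and a matrix $Q'\succeq0$ with $\|Q'\|_F\le\|Q\|_F$ such that the following holds. For every $g\in\mathcal G$ there is a vector $g^\zeta$, whose entries are polynomials in $\zeta$ with real coefficients, such that $g^1_l=g(x_l)$ and*

*(i) $|g^\zeta_l|\le\exp(O(a_l+b(g)))$ when $|\zeta|=2^\alpha$;*

*(ii) $\|w\,g^\zeta h\|_{Q'}\le\exp(O(b(g)))\,\|h\|_Q$ for all $h\in\mathbb C^N$ when $|\zeta|=1/2$.*

**Proof.** *Construction.* For each power of two $s$ with $1/n\le s\le4$, let $I_s=\{l:s/2<a_l\le s\}$. These sets partition the indices. As $t$ increases, the sets $I_{s,t}=\{l\in I_s:x_l\le t\}$ form a chain. Let $M_s$ be given by Lemma 5 for $Q$ and the projections onto this chain. With $D=\operatorname{diag}(g_0(x_l))$, put
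$$Q^+=DQD+\sum_s sM_s.$$
Let $w_l=1/(1+2s)$ for $l\in I_s$, and let $Q'=\operatorname{diag}(w)\,Q^+\operatorname{diag}(w)$. Then $w_l\ge\exp(-2s)\ge\exp(-4a_l)$.

In passing from $Q$ to $Q'$, the Frobenius norm of the block $I_s\times I_s$ is multiplied by at most $(1+3s)/(1+2s)^2\le1$. No entry outside these blocks grows in magnitude. Thus $\|Q'\|_F\le\|Q\|_F$.

*Decomposing $g$.* Fix $g$, and write $b=b(g)$ and $\theta=g_0(z)g(z)$. Define
$$\Delta_l=g(x_l)-\theta g_0(x_l)=g_0(z)\big[g_0(z)g(x_l)-g_0(x_l)g(z)\big]+e(g_0,z)g(x_l).$$
By Lemma 6, $e(g,x_l)=O(a_l+b)$. The bracket is the determinant of a table that has one line of defect at most $a_l$ and another of defect at most $b$. Also $e(g_0,z)\le\min(a_l,b)$. So (1) gives
$$|\Delta_l|=O\big(\min(a_l,b)^\alpha\max(a_l,b)^{1-\alpha}\big).\tag{2}$$
Let $j(s)=\lceil|\log_2(s/b)|\rceil$, and set
$$g^\zeta_l=\theta g_0(x_l)+\zeta^{j(s)}\Delta_l\qquad(l\in I_s).$$
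By (2), $|\Delta_l|=O(2^{-\alpha j(s)}(a_l+b))$. This proves (i).

*Proof of (ii).* Split the line into $O(k)$ intervals, on each of which $g$ and $g_0$ are monotone and do not change sign. At the points $x_l$ with $l\in I_s$, both $|g|$ and $|g_0|$ are within $O(s+b)$ of 1. Hence, along these points, $\Delta$ has variation $O(s+b)$ inside each interval. By (2), its values, and so its jumps between intervals, are also $O(s+b)$.

Summation by parts now writes the restriction of $\Delta$ to $I_s$ as a combination of the indicators of the sets $I_{s,t}$, with coefficients of total magnitude $O(s+b)$. After multiplication by $\zeta^{j(s)}$ with $|\zeta|=1/2$, the total magnitude is $c_s=O(\min(s,b))$. Summing two geometric series gives $\sum_sc_s^2/s=O(b)$.

Suppose $\|h\|_Q\le1$. For every $p\in\mathbb C^N$, Lemma 5 and the Cauchy–Schwarz inequality give
$$|p^*(g^\zeta h)|\le(p^*DQDp)^{1/2}+\sum_sc_s(p^*M_sp)^{1/2}\le\Big(1+\sum_s\frac{c_s^2}{s}\Big)^{1/2}(p^*Q^+p)^{1/2}.$$
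Thus $\|g^\zeta h\|_{Q^+}\le\exp(O(b))$. Multiplying by $w$ gives (ii). □

We now identify a function on $X^n$ with its vector of values on a sample. We use the sample points as centres, an idea familiar from data-dependent hashing [1].

**Theorem 8** *Let $\mathcal G$ be regular and piecewise monotone. There is a constant $c$ such that, for any $N$ points of $X^n$ and any $0<\gamma\le1/2$, there is a matrix $Q\succeq0$ with $\|Q\|_F\le N$ and the following property. For each $f\in\mathcal G_n$, some $h\in\mathbb R^N$ satisfies*
$$\|f-h\|\le\gamma,\qquad\|h\|_Q\le\gamma^{-c}.$$
*With a peak finder, $Q$ can be computed in time polynomial in $n$, $N$ and $1/\gamma$.*

**Proof.** It suffices to obtain error $2\gamma$ for $\gamma\le1/4$. Put $L=\ln(1/\gamma)>1$.

Fix a sample point $z=(z_1,\dots,z_n)$. Start from the all-ones matrix. It has Frobenius norm $N$, and the all-ones vector has kernel norm 1 with respect to it. Apply Lemma 7 to coordinates $i=1,\dots,n$ in turn. At step $i$, use the centre $z_i$ and a function $g_0$ whose defect at $z_i$ is within $1/n$ of the infimum.

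Let $\tilde Q$ be the final matrix, so that $\|\tilde Q\|_F\le N$. Let $A_l$ be the sum of the $a_l$ over the $n$ steps, and let $W_l\ge\exp(-4A_l)$ be the product of the weights.

Consider $f=\prod_ig_i$ with $|f(z)|\ge\gamma$. At any point $x$ where $|f(x)|\ge\gamma$, we have $\sum_ie(g_i,x_i)\le2L$. In particular,
$$\sum_ib(g_i)\le4L+2=O(L).$$
By Lemma 6, $a_l=O(e(g,x_l)+b(g))$ at each step. So there is a constant $c_1$ such that $A_l\le c_1L$ at every sample point where $|f|\ge\gamma$.

Let $\chi$ be the indicator of $\{l:A_l\le c_1L\}$, and put
$$Q_z=\operatorname{diag}(\chi/W)\,\tilde Q\,\operatorname{diag}(\chi/W).$$
This matrix does not depend on $f$, and $\|Q_z\|_F\le\exp(8c_1L)N$.

Expand $\prod_ig_i^\zeta=\sum_jf_j\zeta^j$, so that $f=\sum_jf_j$. Multiply the bounds of Lemma 7 over the coordinates, and apply Cauchy's estimate on each of the two circles. This gives
$$\max_l|(\chi f_j)_l|\le2^{-\alpha j}\exp(O(L)),\qquad\|\chi f_j\|_{Q_z}\le2^j\exp(O(L)).$$
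Let $h_z=\chi\sum_{j\le J}f_j$, for a sufficiently large $J=O(L)$. Then $|f-h_z|\le\gamma$ where $\chi=1$. The same holds where $\chi=0$, since $|f|<\gamma$ there. Moreover $\|h_z\|_{Q_z}\le\gamma^{-O(1)}$.

Let $Q$ be $\exp(-8c_1L)$ times the average of $Q_z$ over the $N$ sample points. Then $\|Q\|_F\le N$.

Now take any $f\in\mathcal G_n$. If $|f|\ge\gamma$ at fewer than $\gamma^2N$ sample points, then $\|f\|\le2\gamma$, and we take $h=0$. Otherwise let $h$ be the average of $h_z$ over those points. Then $\|f-h\|\le\gamma$. The matrix $hh^T$ is dominated by the average of the $h_zh_z^T$, and hence by $\gamma^{-O(1)}Q$. □

### 4.2 The Learning Algorithm

The matrix $Q$ is defined only on the sample. To predict at a new instance, we add that instance to the sample with label zero. This device, and its leave-one-out analysis, are familiar from linear regression; see [7].

**Proof of Theorem 4(a).** Put $R=\gamma^{-c}$, with $c$ from Theorem 8.

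*Dimension.* Since $\|Q\|_F\le N$, at most $R^4/\gamma^4$ eigenvalues of $Q$ exceed $N\gamma^2/R^2$. Any $h$ with $\|h\|_Q\le R$ is within $\gamma$ of the span of their eigenvectors. So every product is within $2\gamma$ of that span. Each finitely supported distribution is at most twice some empirical distribution. The bound on $\dim_n$ follows by rescaling $\gamma$.

*Algorithm.* Assume $\epsilon\le1$, and set
$$\gamma=\frac{\epsilon}{84K^2},\qquad N=\lceil R^4/\gamma^6\rceil,\qquad\lambda=N\gamma^2/R^2.$$
Draw $N-1$ examples and a uniform position $l\in\{1,\dots,N\}$. On input $x$, the hypothesis inserts $x$ among the training instances at position $l$. It computes $Q$ for these $N$ instances and sets $S=Q(Q+\lambda I)^{-1}$. It predicts
$$\hat y_l=\sum_{j\ne l}S_{lj}y_j,$$
clipped to $[-1,1]$.

*Analysis.* The expected loss of this hypothesis is at most $\mathbf E\|\hat y-y\|^2$, where the expectation is over $N$ independent examples. Fix $F\in\mathcal N_K^{\mathcal G_n}$. Theorem 8 and the triangle inequality give $h$ with $\|F-h\|\le K\gamma$ and $\|h\|_Q\le KR$. The vector $Sy$ minimizes $N\|y-h'\|^2+\lambda\|h'\|_Q^2$ over $h'$. Hence
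$$\|y-Sy\|\le\|y-h\|+K\gamma\le\|y-F\|+2K\gamma.$$
Omitting the diagonal of $S$ changes little, because
$$\|Sy-\hat y\|\le\frac{\|S\|_F}{\sqrt N}\le\frac{\|Q\|_F}{\lambda\sqrt N}\le\frac{R^2}{\gamma^2\sqrt N}\le\gamma.$$
Since $\|y-F\|\le2K$, we obtain $\|y-\hat y\|^2\le\|y-F\|^2+21K^2\gamma$. So the expected loss is at most $\mathrm{opt}+\epsilon/4$, where $\mathrm{opt}\le1$ is the infimum of the loss over the class.

By Markov's inequality, one run has loss at most $\mathrm{opt}+\epsilon/2$ with probability at least $\epsilon/6$. Make $O(\epsilon^{-1}\ln(2/\delta))$ independent runs. Using Hoeffding's inequality, estimate all their losses to within $\epsilon/4$ on a fresh sample, and return the best. The time is polynomial, and no sample size depends on $n$. □

## 5 Hardness of Irregular Classes

Lower bounds for agnostic learning are often proved by finding parities that correlate with the class [11, 6]. We show that any failure of (1) allows this, and allows the same for the products arising from any bounded matrix. Monotonicity is not used in this section.

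Repeating a coordinate $r$ times raises each entry of a table to the power $r$. As before, the defect of an entry $\beta$ is $1-\beta^2$.

**Lemma 9** *Let $\mathcal G$ be irregular and let $\ell\ge2$. There are a table, an integer $r\ge1$ and a number $0<\eta\le1/2$ such that the matrix $B$ of $r$th powers of the entries has $|\det B|=4\eta$ and has a line of total defect at most $\eta^\ell$.*

**Proof.** Take a table that violates (1) with $\alpha=1/\ell$ and $C=4^{\ell+3}$. Let $p$ and $p'$ be its two diagonal products. In each case below put $\eta=|\det B|/4$.

If $v\ge1/2$, take $r=1$. Then $4\eta\ge(C/2)u^\alpha\ge4u^\alpha$, as required.

If $v<1/2$, then $|p|,|p'|\ge1-v>1/2$. When $p$ and $p'$ have opposite signs, take $r=1$. Then $\eta\ge1/4$, and $Cu\le Cu^\alpha v^{1-\alpha}<2$ gives $u\le4^{-\ell}$.

When they have the same sign, $v>0$ because $p\ne p'$. Take $r=\lfloor1/(2v)\rfloor\ge1/(4v)$. Then
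$$|\det B|\ge r(1-v)^{r-1}|p-p'|\ge\tfrac C2(ru)^\alpha(rv)^{1-\alpha}\ge4(ru)^\alpha.$$
The line has total defect at most $ru$ in $B$. □

Write $[q]=\{1,\dots,q\}$.

**Lemma 10** *Let $B$ be the matrix of $r$th powers of a table, with $|\det B|=4\eta>0$ and with a line of total defect at most $1/q$, where $q\ge2$. Let $H\in[-1,1]^{q\times q}$, let $m\ge1$, and put $n=mqr$. There is an efficient randomized map $\omega\mapsto(x,\sigma)$ from $[q]^m$ to a finite subset of $X^n\times[-1,1]$, and there are functions $F_s\in\mathcal N_1^{\mathcal G_n}$ for $s\in[q]^m$, such that*
$$\mathbf E[\sigma F_s(x)\mid\omega]=(\eta/4)^m\prod_{j=1}^mH(\omega_j,s_j).\tag{3}$$

**Proof.** It suffices to treat $m=1$, since we can encode the blocks independently and multiply.

The tensor power $B^{\otimes q}$ is a table of values of functions in $\mathcal G_{qr}$, with rows indexed by points and columns by functions. We will find a factorization
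$$(\eta/4)H=U\,B^{\otimes q}\,V$$
in which each row of $U$ and each column of $V$ has $\ell_1$ norm at most 1. Column $s$ of $V$ then defines $F_s$. Row $\omega$ of $U$ defines a random point $x$ with a weight $\sigma\in[-1,1]$.

By transposition, we may assume that the given line is the first column of $B$, say $(\beta_0,\beta_1)^T$. Cramer's rule gives a vector $\rho$ with $B\rho=(\beta_0,-\beta_1)^T$ and $\|\rho\|_1\le1/\eta$. Let column $s$ of $V$ be $\eta$ times the tensor product with $\rho$ in position $s$ and $(1,0)^T$ elsewhere. For $\xi\in\{0,1\}^q$,
$$(B^{\otimes q}V)(\xi,s)=\eta(-1)^{\xi_s}\prod_i\beta_{\xi_i},\qquad\Big|\prod_i\beta_{\xi_i}\Big|\ge(1-1/q)^q\ge\tfrac14.$$
Let $P_\omega$ be the product distribution on $\xi$ with $\mathbf E(-1)^{\xi_s}=H(\omega,s)$, and put
$$U(\omega,\xi)=\frac{P_\omega(\xi)}{4\prod_i\beta_{\xi_i}}.$$
This gives the factorization.

To sample, draw $\xi$ from $P_\omega$ and set $\sigma=1/(4\prod_i\beta_{\xi_i})$. In the transposed case each row to be sampled has at most two nonzero entries. Both cases take time polynomial in $qr$. □

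**Proof of Theorem 4(b) and (c).**

*From learning to testing.* Given examples $(\omega,y)$ with $|y|\le1$, we wish to distinguish the case $\mathbf E[y\mid\omega]=0$ from the case
$$(\eta/4)^m\Big|\mathbf E\Big[y\prod_jH(\omega_j,s_j)\Big]\Big|\ge\tau\quad\text{for some }s.\tag{4}$$
Run a learner for $\mathcal N_1^{\mathcal G_n}$ on the examples $(x,\sigma y)$, with accuracy $\tau^2/2$.

If (4) holds, then by (3) one of $\pm\tau F_s$ has loss at most $\mathbf E(\sigma y)^2-\tau^2$. The hypothesis then satisfies $\mathbf E[\sigma y\,h(x)]\ge\tau^2/4$. In the other case this expectation is zero. So an efficient learner gives a test, with any small constant error probability, that runs in time $O((n/\tau)^A)$. The exponent $A$ depends only on the learner.

A statistical query learner gives a statistical query test in the same way. Each query is averaged over the randomness of the encoding.

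*Dimension and statistical queries.* Fix $\ell$ and apply Lemma 9. Let $q$ be the largest power of two not exceeding $\eta^{-\ell}$. Then $q\ge\eta^{-\ell/2}$, so $\eta/4\ge\eta^3\ge q^{-6/\ell}$.

Let $H$ be the Walsh–Hadamard matrix, and let $\omega$ be uniform. The products in (3) are then all the parities on $d=m\log_2q$ bits. Put $\tau=(\eta/4)^m\ge2^{-6d/\ell}$. For fixed $\ell$ we have $n=O(d)$.

Let $P$ be the distribution of $x$. The map $f\mapsto\mathbf E[\sigma f(x)\mid\omega]$ is a linear contraction from $L_2(P)$ to $L_2$ of the uniform distribution. If a linear space is within $\tau/2$ of every product, it is within $\tau/2$ of every $F_s$. Its image is then within $1/2$ of each of $2^d$ orthonormal parities. Therefore
$$\dim_n(\tau/2)\ge\tfrac34\,2^d.$$

Similarly, to distinguish a random parity from random labels using $M$ queries of tolerance $1/M$, one needs $M^3=\Omega(2^d)$ [12, 2]. Indeed, by Parseval's identity, the answer for random labels is invalid for at most $M^2$ parities per query.

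Any fixed polynomial in $n$ and $1/\tau$ is $o(2^{d/3})$ once $\ell$ is large enough. This proves the first two claims of (b).

*General algorithms.* Suppose that an efficient learner exists, and fix a small $\mu>0$. We use the notation of Assumption 3.

Each coordinate of the secret has $\mathbf E\theta_i^4\le48$. So there is a constant $M$ such that, with probability at least $0.99$,
$$\pi\sum_{i:|\theta_i|>M}\theta_i^2\le\mu d.$$
Choose a finite grid $\Gamma\subset\mathbb R$ containing 0, and let $\tilde a_i$ be the grid point nearest to $a_i$. Let $\tilde\theta_i$ be the grid point nearest to $\theta_i$ if $|\theta_i|\le M$, and 0 otherwise. Write $E(t)=\exp(2\pi\sqrt{-1}\,t)$.

If the grid is long and fine enough, depending only on $\mu$, then
$$|\mathbf E\,E(\theta_ia_i-\tilde\theta_i\tilde a_i)|\ge\exp(-\mu)\quad\text{whenever }|\theta_i|\le M.$$
For the other coordinates this expectation equals $\exp(-\pi\theta_i^2)$. The noise contributes a factor $\exp(-\pi/d^2)\ge1/2$ for $d\ge3$. By independence, for every secret as above,
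$$\big|\mathbf E\big[E(z)E(-\tilde\theta\cdot\tilde a)\big]\big|\ge\tfrac12\exp(-2\mu d).\tag{5}$$

Apply Lemma 9, put $q=\lfloor\eta^{-\ell}\rfloor$, and let $\kappa$ be the largest integer with $2|\Gamma|^\kappa\le q$. By taking $\ell$ large we ensure $\kappa\ge(4/\mu)\ln(1/\eta)$. Divide the coordinates into $m=\lceil d/\kappa\rceil$ blocks, padding with zeros, and let $\omega$ list the blocks of $\tilde a$.

Index the rows of $H$ by $a'\in\Gamma^\kappa$. Let its columns be the functions $\cos(2\pi\theta'\cdot a')$ and $\sin(2\pi\theta'\cdot a')$ for $\theta'\in\Gamma^\kappa$. Pad $H$ with zeros to size $q\times q$.

Expanding (5) into real and imaginary parts gives $2^{m+1}$ terms. Hence (4) holds, for $y=\cos2\pi z$ or for $y=\sin2\pi z$, with
$$\tau=\tfrac14(\eta/8)^m\exp(-2\mu d)\ge\tfrac14\eta^4\exp(-3\mu d).$$
If $z$ is uniform and independent of $a$, both labels have conditional mean zero. Running the test for both labels distinguishes the two cases in time $\mathrm{poly}(d)\exp(3A\mu d)$. For small $\mu$, this contradicts Assumption 3.

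*Ties.* A tie satisfies the hypothesis of Lemma 10 with $r=1$, a fixed $\eta$, and every $q$. Take $m=\lceil\sqrt d\rceil$, $q=2^m$, and the Walsh–Hadamard matrix. A parity with constant noise rate satisfies (4) with $\tau=2^{-O(m)}$, and $n=m2^m$. The test takes time $2^{O(\sqrt d)}$, which proves (c). □

## 6 Examples and Relationship with Kernel Methods

### 6.1 Learnable and Hard Classes

**Corollary 11** *Let $\phi$ be a Hölder continuous function from the line or the circle to $[-1,1]$, with finitely many monotone pieces. Suppose that $\phi(0)=1$, and that $|\phi|$ is bounded away from 1 outside every neighbourhood of 0. Suppose also that, for some $p>0$ and all small $t\ne0$,*
$$1-\phi(t)=\Theta(|t|^p),\qquad\phi'(t)=O(|t|^{p-1}).$$
*Then bounded linear combinations of the functions $\prod_i\phi(x_i-c_i)$, with arbitrary centres, are efficiently agnostically learnable.*

**Proof.** Translating $\phi$ to the given point is a peak finder. It remains to check (1).

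The entries of a table are $\phi(t_1),\dots,\phi(t_4)$, where $t_1,t_2$ belong to the chosen line and $t_4-t_3=t_2-t_1$. If $u$ exceeds a small constant, (1) is trivial. Otherwise $|t_1|$, $|t_2|$ and $|t_4-t_3|$ are $O(u^{1/p})$, and the determinant has magnitude at most $|\phi(t_4)-\phi(t_3)|+O(u)$.

If $v$ exceeds a small constant, Hölder continuity gives (1). Otherwise $|t_3|,|t_4|=O(v^{1/p})$. Integrating $\phi'$ then bounds $|\phi(t_4)-\phi(t_3)|$ by $O(u^{1/p}v^{1-1/p})$ if $p\ge1$, and by $O(u)$ if $p<1$. Since $u\le v$, the smallest of the exponents obtained works in every case. □

The corollary covers $\exp(-|t|^p)$ for every $p>0$, the Epanechnikov window $(1-t^2)_+$ and the tricube window $(1-|t|^3)_+^3$. Positive definiteness is not required.

Small changes to such classes make them hard, in the senses of Theorem 4.

- A class containing the constant 1 and any nonconstant function has a tie. This includes the factors of monomials and of rectangles.
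- Two Gaussians of height 1, with the same centre and different widths, give a tie. So Gaussian networks become hard once each unit may choose between two widths in each coordinate.
- Suppose that $1-\phi(t)$ behaves like different powers of $|t|$ on the two sides of 0. Then the translates of $\phi$ are irregular, even though they need not have a tie. The tables with arguments $t,0,0,-t$ violate the conclusion of Lemma 6 as $t\to0$.

### 6.2 Fixed Kernels

The following class satisfies Corollary 11, but it cannot be learned efficiently by the uniform approximation method of [18, 8]. The proof uses symmetrization and Markov's inequality for polynomials, as in [16]. The obstruction is related to the difficulty of sketching $\ell_p$ distances for $p>2$ [17].

**Theorem 12** *Let $\mathcal G$ consist of the translates of $\phi(t)=1-\sin^8(t/2)$ on $X=[0,2\pi)$. Let $\Phi$ map $X^n$ into the unit ball of a Hilbert space. Suppose that each member of $\mathcal G_n$ is everywhere within $1/10$ of a function $\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le\Lambda$. Then $\Lambda\ge2^{\Omega(n^{1/4})}$.*

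**Proof.** Let $M$ be the least even integer with $M^8\ge10\pi^8n$, and let $Z$ be the subgroup of order $M$ of the circle. Let $w_c$ be the vector for the product with centre $c$, and put
$$F(t)=\mathbf E_{c\in Z^n}\langle w_c,\Phi(c+t)\rangle\qquad(t\in Z^n).$$
Then $F$ is within $1/10$ of $f(t)=\prod_i\phi(t_i)$. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_\xi|\hat F(\xi)|\le\Lambda$.

Draw the $t_i$ independently as follows. Take $0$, $2\pi/M$ or $-2\pi/M$ with probabilities $\frac12,\frac14,\frac14$, and then add $\pi$ with probability $p$. The character with frequency $\xi$ has expectation
$$(1-2p)^j\prod_i\cos^2(\pi\xi_i/M),$$
where $j$ is the number of odd coordinates of $\xi$. Its magnitude is at most $\exp(-j/M^2)$.

Discard the frequencies with $j>J=\lceil M^2\ln(10\Lambda)\rceil$. What remains of $\mathbf EF(t)$ is a polynomial in $p$, of degree at most $J$, that is within $1/5$ of $\mathbf Ef(t)$ on $[0,1]$.

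At $p=0$ we have $\mathbf Ef\ge1-n(\pi/M)^8\ge0.9$. At $p=4/n$, for large $n$, we have $\mathbf Ef\le(1-p/2)^n<0.14$. So the polynomial is bounded by $1.2$ on $[0,1]$ and has slope of magnitude $\Omega(n)$ somewhere. Markov's inequality bounds this slope by $2.4J^2$. Hence $J=\Omega(\sqrt n)$. Since $M^2=O(n^{1/4})$, the result follows. □

## 7 Discussion and Open Problems

Theorem 4 complements the hardness result for monomials in [14]. For products of piecewise monotone factors with a peak finder, every obstacle to efficient agnostic learning is visible on tables of two functions and two points. There is also no intermediate behaviour: if $\dim_n(\gamma)$ is polynomial in $n$ and $1/\gamma$, then it is polynomial in $1/\gamma$ alone.

The classification is limited to univariate factors. Their order structure enters through the chain of projections in Lemma 5, and we do not know what should replace it for factors such as half-planes. Our hypotheses are not themselves linear combinations of products, so proper learning remains open, as does the best exponent of $1/\epsilon$ for a given class. Finally, it would be interesting to know whether an exponential hardness assumption is needed for irregular classes that have no tie.
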